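\documentclass[11pt]{article}
\usepackage{times}
\usepackage[ruled, vlined]{algorithm2e}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[text={6.5in,9.0in},centering]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\com}{\mathrm{com}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}

\begin{document}

\title{The Price of Bounded Response Time in Transaction Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider execution windows with $M$ threads and $N$ unit-length transactions per thread, in which no transaction has more than $C$ conflicts. We ask how long a schedule must be if a thread may be launched late, but each transaction after its first has to commit within $k$ steps of its predecessor. For every fixed $k$, the worst-case optimal makespan is $\Omega(\min\{MN,\, N+CN^{1/k}\})$. An offline algorithm, which knows the conflict graph and may hold transactions back, matches this bound up to a factor $O((\log N)^{1/k})$. The lower bound is tight up to a constant under the weaker requirement that every running thread commit in each frame of $k$ steps. For $M=C=N$, a makespan of $N\log^{O(1)}N$ can force response time $\Omega(\log N/\log\log N)$, so the logarithmic frames of known window-based contention managers are nearly the shortest possible. For fixed $k$ and $C\le N$, the best schedule with response time $k$ is NP-hard to approximate within $N^{1/k-\epsilon}$, which matches the exponent of our algorithm. We also treat single-object transactions, and schedules in which some transactions may miss the bound.
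\end{abstract}

\centerline{{\bf Keywords}: transactional memory, contention managers, execution window, response time.}

\section{Introduction}

In a transactional memory system, two transactions that conflict on a shared object cannot commit together. A contention manager decides which of them goes first, and the other one waits or is aborted and retried. The system as a whole is interested in the {\em makespan}, the time at which all work is done. A thread is also interested in the {\em response time}, the time it spends on a single transaction. It may, for example, have a fixed budget of retries, after which it falls back to a lock.

Sharma, Estrade, and Busch \cite{SEB10} study both measures for an $M\times N$ {\em execution window}: there are $M$ threads, each runs $N$ unit-length transactions in order, and the conflict graph has maximum degree at most $C$. Their offline algorithm delays every thread at random, and then gives each transaction high priority from its own frame of $\Theta(\log(MN))$ steps onwards. With high probability the makespan is $O(C+N\log(MN))$. If transactions are held back until their frames begin, the schedule has a second useful property. Once a thread has started, it commits in every frame, and so it never stalls for more than $O(\log(MN))$ steps.

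We ask whether such stalls are needed. {\em What makespan is possible if every transaction, except the first of each thread, must commit within $k$ steps of its predecessor?} The exception is unavoidable, since $C+1$ first transactions may all conflict with each other. It amounts to letting the manager choose when to launch each thread.

There is reason to hope that a constant $k$ costs nothing. Packets on edge-simple paths can be routed in asymptotically optimal time so that, after leaving its source, no packet waits more than a constant number of steps at any node \cite{LMR94,Rot13}. We show that windows behave differently. Every constant $k$ has a polynomial price, and we determine its exponent.

\paragraph{Contributions:}
Call a schedule {\em $k$-responsive} if it meets the above requirement. Call it {\em $k$-framed} if, more weakly, time is divided into frames of $k$ steps and each running thread commits in every frame. Running the threads one after another gives a $1$-responsive schedule of length $MN$. We prove the following for every fixed $k\ge 1$.
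\begin{itemize}
\item For all $M,N,C$ there is a window, with at most $k+2$ objects per transaction, in which every $k$-framed schedule has makespan $\Omega(\min\{MN,\,N+CN^{1/k}\})$. The same then holds for $k$-responsive schedules (Theorem \ref{thm:lower}).
\item Every window has a $k$-framed schedule of length $O(N+CN^{1/k})$, and a $k$-responsive schedule of length $O(N+C(N\log N)^{1/k})$. Both can be computed offline in expected polynomial time (Theorems \ref{thm:framed} and \ref{thm:upper}).
\item The exponent $1/k$ persists when every transaction writes a single object and $C=2N$ (Theorem \ref{thm:single}).
\item For $C\le N$, our algorithm approximates the shortest $k$-responsive schedule within $O((N\log N)^{1/k})$, and a ratio of $N^{1/k-\epsilon}$ is NP-hard (Theorem \ref{thm:hard}).
\item Suppose each thread may exceed response time $k$ up to $p-1$ times, and $C\ge N\log(MN)$. Then the worst-case makespan is $\min\{MN,\,C(N/p)^{1/k}\}$, up to a factor $O(\log^{1/k}(2N/p))$ (Section \ref{section:decomposition}).
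\end{itemize}
For instance, when $M=C=N$, allowing no retry, one retry, or two retries gives worst-case makespan about $N^2$, $N^{3/2}$, or $N^{4/3}$. The constants in the first two makespan bounds depend polynomially on $k$. It follows that for $M=C=N$ the response time needed for makespan $N\log^{O(1)}N$ is $\Theta(\log N/\log\log N)$ (Corollary \ref{cor:log}).

The $k$-framed upper bound is a routine use of random delays, but it only gives response time $2k-1$. For response time $2$, for example, frames give nothing better than $O(CN)$. To obtain the right exponent, Algorithm {\sf Catch-Up} lets a group of $k$ conflicting threads fall behind the other threads and recover later.

Our upper bounds use the whole conflict graph, and they may hold a transaction that has no conflict at that moment. The lower bounds apply to all schedules, and hence also to greedy and online contention managers.

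\paragraph{Outline of Paper:}
Section \ref{section:related} reviews earlier work, and Section \ref{section:model} gives the definitions. Section \ref{section:offline} describes and analyzes the algorithm. The lower bounds and the hardness result are in Section \ref{section:lower}. Section \ref{section:decomposition} uses sub-windows to handle a budget of late transactions. We end with open questions in Section \ref{section:conclusion}.

\section{Related Work}
\label{section:related}

The formal study of contention managers began with the one-shot problem, in which each thread has a single transaction \cite{GHP05,AEST06,SW09}. Execution windows were introduced in \cite{SEB10} and developed further by Sharma and Busch \cite{SB12}. There the frame length is logarithmic or larger, and is chosen to make a concentration bound work. We know of no earlier result on how the makespan of a window depends on a prescribed response time.

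Random delays combined with the Lov\'asz Local Lemma are due to Leighton, Maggs, and Rao \cite{LMR94}. In our terms, their routing theorem concerns windows in which each transaction writes one object and no thread writes an object twice. Such windows have $O(1)$-responsive schedules of length $O(C+N)$; Rothvo{\ss} \cite{Rot13} gives a simpler proof. If threads may return to an object, we obtain the job shop with unit operations. For that problem Bansal, Kimbrel, and Sviridenko \cite{BKS06} give an $O(\log m/\log\log m)$-approximation on $m$ machines, with no constraint on waiting. Theorem \ref{thm:single} shows that the constant-wait theorem of \cite{LMR94} fails in this setting by a polynomial factor, whatever the constant.

The closest work concerns $k=1$, which is known as no-wait scheduling \cite{BMS05} or direct routing. Busch, Magdon-Ismail, Mavronicolas, and Spirakis \cite{BMMS06} give a worst-case optimal direct routing algorithm, prove inapproximability by a reduction from coloring, and give lower bounds on the total amount of buffering in fast schedules. When $k=1$, the start time of a thread determines its whole execution. Already for $k=2$ a thread has exponentially many executions for each start time, and a lower bound must defeat all of them.

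Our lower bound borrows two ideas. Feige and Scheideler \cite{FS02} and Mastrolilli and Svensson \cite{MS11} use jobs that move between machines at widely separated frequencies, and the latter combine this with graph coloring to prove hardness. In those papers the obstruction comes from long operations that cannot be preempted. Our operations have unit length, and we use the frequencies to force $k+1$ threads onto one object at the same time. The second idea is that two jobs which visit machines in opposite orders must cross. It appears in lower bounds for two jobs, as in Hromkovi\v{c} {\it et al.}~\cite{HMSW07}.

\section{Execution Window Model}
\label{section:model}

An $M\times N$ window has threads $1,\ldots,M$, and thread $i$ issues the transactions $T_{i1},\ldots,T_{iN}$ in this order. Two transactions of different threads {\em conflict} if one writes an object that the other accesses. As in \cite{SEB10}, the conflict graph is arbitrary, since every edge can be realized by an object of its own. The window has {\em contention} at most $C$ if this graph has maximum degree at most $C$. We assume that $N\ge 2$ and that $C\ge1$ is an integer. Shorter threads can be padded with conflict-free transactions. Logarithms are to base $2$.

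A {\em schedule} gives every transaction $u$ a commit step $\com(u)\in\{1,2,\ldots\}$. Commit steps increase strictly along each thread, and conflicting transactions have different commit steps. The {\em makespan} is the largest commit step. For $j\ge2$, the {\em response time} of $T_{ij}$ is $\com(T_{ij})-\com(T_{i,j-1})$.

\begin{definition}[Responsive and framed schedules]
A schedule is {\em $k$-responsive} if all response times are at most $k$. A {\em piece} is a nonempty sequence of consecutive transactions of one thread. It is {\em active} from its first commit step to its last, inclusive. A {\em frame} is a set of steps $\{qk+1,\ldots,qk+k\}$ with $q$ an integer. A piece is {\em $k$-framed} if it commits in every frame throughout which it is active. A schedule is $k$-framed if every whole thread is.
\end{definition}

A piece whose consecutive commits are at most $k$ steps apart is $k$-framed. Conversely, consecutive commits of a $k$-framed piece are at most $2k-1$ steps apart, because any $2k-1$ consecutive steps contain a frame. The two notions coincide for $k=1$.

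\section{Offline Algorithm}
\label{section:offline}

We present Algorithm {\sf Catch-Up} (Algorithm \ref{alg}), which computes a $k$-responsive schedule for $k\ge2$. Each thread $i$ has a delay $R_i\in\{0,\ldots,\alpha-1\}$, and $T_{ij}$ belongs to {\em round} $F(T_{ij})=R_i+j$. For an integer $f$, let $H_f$ be the graph on the threads in which two threads are adjacent if they have conflicting transactions that both belong to round $f$. Let
\[
G_f=\bigcup_{|g-f|\le 2k}H_g .
\]

The idea is as follows. We work with fractional times and round them down at the end. A round normally lasts $\gamma=k-\frac12$ steps. This is enough to serve $k-1$ conflicting threads, and it lets a thread move its place within the round by half a step per round without exceeding response time $k$. When $k$ threads conflict, they switch together to rounds of length $k$, and so fall behind. Afterwards they use rounds of length $k-1$ until they are on time again. The delays are chosen so that no other thread meets them in the meantime.

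The place of thread $i$ within round $f$ is its {\em phase}
\begin{equation}\label{eq:phase}
\varphi_i(f)=\max_{g\in\mathbb Z}\Bigl(a_g(i)-\tfrac12|f-g|\Bigr),
\end{equation}
where $a_g(i)$ is the number of threads smaller than $i$ in the component of $G_g$ that contains $i$.

A {\em group} is any set $S$ of exactly $k$ threads. Round $f$ is {\em $S$-full} if $S$ induces a connected subgraph of $G_f$. There are finitely many such rounds. Let $d_S(f)$ be the distance from $f$ to the nearest one, or $\infty$ if there is none. The {\em lag} $\lambda_S(f)$ is $0$ if no $S$-full round precedes $f$, and it evolves by
\begin{equation}\label{eq:lag}
\lambda_S(f+1)=
\begin{cases}
\lambda_S(f)+\frac12 & \text{if } d_S(f)=0,\\
\lambda_S(f) & \text{if } d_S(f)=1,\\
\max\{0,\lambda_S(f)-\frac12\} & \text{if } d_S(f)\ge2.
\end{cases}
\end{equation}
The {\em clocks} of group $S$ and of thread $i$ are
\[
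\tau_S(f)=\gamma f+\lambda_S(f),\qquad \tau_i(f)=\gamma f+\sum_{S\ni i}\lambda_S(f).
\]
Round $f$ is {\em $S$-busy} if $d_S(f)\le1$ or $\lambda_S(f)>0$. A transaction is $S$-busy if its thread is in $S$ and its round is $S$-busy. Fullness, lag, and busyness for $S$ depend only on the delays of the threads in $S$. Note that
\begin{equation}\label{eq:idle}
\text{if $f$ is not $S$-busy, then } \lambda_S(f)=\lambda_S(f+1)=0.
\end{equation}

There are two kinds of bad events. For a group $S$ and a thread $x\notin S$, event $A(S,x)$ occurs if a transaction $u$ of a thread in $S$ conflicts with a transaction $v$ of $x$, and one of the following holds:
\begin{itemize}
\item[(A1)] $F(u)=F(v)$, and this round is within distance $4k$ of an $S$-busy round;
\item[(A2)] $u$ is $S$-busy, and $|\tau_S(F(u))-\gamma F(v)|<k$.
\end{itemize}
For an unordered pair of disjoint groups $S,S'$, event $B(S,S')$ occurs if an $S$-busy transaction $u$ conflicts with an $S'$-busy transaction $v$, and $|\tau_S(F(u))-\tau_{S'}(F(v))|<k$.

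\begin{algorithm}[t]
{\small
\KwIn{An $M\times N$ window with contention at most $C$, and an integer $k\ge2$}
\KwOut{A $k$-responsive schedule}
\BlankLine
\textbf{Phase 1: Delays}\;
$\Lambda\gets\log(48kN)$ and $\alpha\gets\lceil 4\cdot10^5\,kC(N\Lambda)^{1/k}\rceil$\;
Choose each $R_i$ independently and uniformly from $\{0,\ldots,\alpha-1\}$\;
\While{some event $A(S,x)$ or $B(S,S')$ occurs}{
Choose new random delays for the threads of one such event\;
}
\textbf{Phase 2: Commit Steps}\;
Compute the phases by (\ref{eq:phase}) and the lags by (\ref{eq:lag})\;
\ForEach{thread $i$ and transaction $u$ of $i$}{
$\theta(u)\gets\tau_i(F(u))+\varphi_i(F(u))$\;
$\com(u)\gets\fl{\theta(u)}$\;
}
}
\caption{{\sf Catch-Up}}
\label{alg}
\end{algorithm}

\subsection{Analysis of Offline Algorithm}

We first give two tools, which already settle the $k$-framed case. We then show that Phase 2 is correct, and finally that Phase 1 terminates.

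\begin{lemma}[Local Lemma, Moser and Tardos \cite{MT10}]
\label{lem:lll}
Consider finitely many events, each determined by at most $d$ of $M$ independent random variables. Suppose that, for every variable, the probabilities of the events that involve it sum to at most $1/(4d)$. Then repeatedly resampling the variables of an occurring event reaches an outcome in which no event occurs, after at most $M$ resamplings in expectation.
\end{lemma}

\begin{proof}
The theorem of \cite{MT10} requires numbers $z_E\in(0,1)$ with $\Pr(E)\le z_E\prod_{E'}(1-z_{E'})$, where $E'$ ranges over the other events that share a variable with $E$. It then bounds the expected number of resamplings by $\sum_E z_E/(1-z_E)$. Discard the events of probability $0$ and take $z_E=2\Pr(E)\le\frac12$. The product is at least $1-2d/(4d)=\frac12$, and the sum is at most $4\sum_E\Pr(E)\le M$.
\end{proof}

An {\em arrangement} is a set of threads together with an assignment of arbitrary integer delays to them. Two assignments that differ by a common shift are regarded as the same. The random delays realize a given arrangement of $m$ threads with probability at most $\alpha^{-(m-1)}$. When we count arrangements that contain a given thread $i$, we normalize them by $R_i=0$.

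\begin{lemma}
\label{lem:tree}
Fix a thread $i$ and integers $f$, $D\ge0$, and $m\ge1$. At most $(4(2D+1)C)^{m-1}$ normalized arrangements of $m$ threads containing $i$ induce a connected subgraph of $\bigcup_{|g-f|\le D}H_g$.
\end{lemma}

\begin{proof}
Take a spanning tree rooted at $i$. As an ordered rooted tree it has one of at most $4^{m-1}$ shapes. Label each tree edge with a round $g\in[f-D,f+D]$ in which its endpoints conflict, and with the index, at most $C$, of the child's transaction in the neighbor list of the parent's transaction. The parent's thread and delay, together with the label, determine both transactions, and hence the child's thread and delay. So the shape and the labels determine the arrangement.
\end{proof}

\begin{theorem}[makespan of framed schedules]
\label{thm:framed}
For every $k\ge1$, every window has a $k$-framed schedule of length $O(k(N+CN^{1/k}))$. For fixed $k$ it can be found in expected polynomial time.
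\end{theorem}

\begin{proof}
Use random delays with $\alpha=\lceil32CN^{1/k}\rceil$. For each set of $k+1$ threads, consider the event that it induces a connected subgraph of some $H_f$. A thread has edges in at most $N$ rounds. By Lemma \ref{lem:tree} with $D=0$, the events involving one thread have total probability at most $N(4C/\alpha)^k\le8^{-k}\le1/(4(k+1))$. Lemma \ref{lem:lll} gives delays for which all components of all $H_f$ have at most $k$ threads. Execute round $f$ in the $f$-th frame, giving different steps to the threads of each component.
\end{proof}

For the rest of this section let $k\ge2$. In the next three lemmas we assume that no event $A(S,x)$ or $B(S,S')$ occurs. By (A1), this implies:
\begin{equation}\label{eq:isolated}
\text{if $g$ is within distance $4k$ of an $S$-busy round, then no edge of $H_g$ leaves $S$.}
\end{equation}

\begin{lemma}
\label{lem:structure}
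(a) Every component of every $G_f$ has at most $k$ threads.

(b) If $S\ne S'$ are intersecting groups, $f$ is $S$-busy, and $f'$ is $S'$-busy, then $|f-f'|\ge2$.
\end{lemma}

\begin{proof}
A larger component contains a connected group $S$ and an edge that leaves $S$. Then $f$ is $S$-full, and that edge contradicts (\ref{eq:isolated}). This proves (a).

For (b), suppose $|f-f'|\le1$. Let $I\ni f$ and $I'\ni f'$ be maximal intervals of $S$-busy and of $S'$-busy rounds. By symmetry we may assume $\min I\le f_0$, where $f_0=\min I'$. Since $f_0\le f+1$, round $f_0$ is within distance $1$ of $I$. Round $f_0-1$ is not $S'$-busy, so $\lambda_{S'}(f_0)=0$ by (\ref{eq:idle}), and therefore $d_{S'}(f_0)\le1$. Thus some $S'$-full round is within distance $2$ of $I$. The sets $S'\cap S$ and $S'\setminus S$ are both nonempty, so they are joined by an edge of some $H_g$ with $g$ within distance $2k+2\le4k$ of $I$. This contradicts (\ref{eq:isolated}).
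\end{proof}

By (\ref{eq:idle}) and Lemma \ref{lem:structure}(b), a thread follows one clock at a time. If $i\in S$ and $f$ is $S$-busy, then $\tau_i$ agrees with $\tau_S$ at $f$ and at $f+1$. If $f$ is not busy for any group containing $i$, then $\tau_i$ agrees at these two points with the normal clock $g\mapsto\gamma g$.

\begin{lemma}
\label{lem:phase}
Let $\ell_i(f)=\tau_i(f+1)-\tau_i(f)$. For every thread $i$ and round $f$:
\begin{itemize}
\item[(a)] $0\le\varphi_i(f)\le k-1$, and $\varphi_{i'}(f)\ge\varphi_i(f)+1$ for every neighbor $i'>i$ of $i$ in $H_f$;
\item[(b)] $k-1\le\ell_i(f)\le k$, and $\varphi_i(f)+1\le\ell_i(f)$;
\item[(c)] $\ell_i(f)+\varphi_i(f+1)-\varphi_i(f)\le k$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma \ref{lem:structure}(a) gives $0\le a_g(i)\le k-1$. Hence $0\le\varphi_i(f)\le k-1$, and the maximum in (\ref{eq:phase}) is attained at some $g$ with $|g-f|\le2k-2$. For this $g$, an edge $ii'$ of $H_f$ is an edge of $G_g$, so $i'>i$ implies $a_g(i')\ge a_g(i)+1$. This proves (a).

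Let $d=\min_{S\ni i}d_S(f)$, with $d=\infty$ if there are no groups. If $a_g(i)=k-1$, then $g$ is full for a group containing $i$. Therefore
\[
\varphi_i(f)\le k-1-\min\{1,d/2\}.
\]
Since $i$ follows one clock at a time, (\ref{eq:lag}) gives $\ell_i(f)=k$ if $d=0$, $\ell_i(f)=k-\frac12$ if $d=1$, and $\ell_i(f)\in\{k-1,k-\frac12\}$ if $d\ge2$. This proves (b).

By (\ref{eq:phase}), a phase changes by at most $\frac12$ per round, which proves (c) when $d\ge1$. If $d=0$, then the component of $i$ in $G_f$ is a group $S$ for which $f$ is full. For $|g-f|\le2k$, the component of $i$ in $G_g$ lies inside $S$ by (\ref{eq:isolated}), so $a_g(i)\le a_f(i)$. The maximum that defines $\varphi_i(f+1)$ is attained at such a $g$. Hence $\varphi_i(f+1)\le a_f(i)\le\varphi_i(f)$, and (c) follows.
\end{proof}

\begin{lemma}
\label{lem:correct}
Phase 2 produces a $k$-responsive schedule of length at most $k(\alpha+N+2k)$.
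\end{lemma}

\begin{proof}
By Lemma \ref{lem:phase}, a transaction $u$ of thread $i$ in round $f$ satisfies
\begin{equation}\label{eq:inside}
\tau_i(f)\le\theta(u)\le\tau_i(f+1)-1,
\end{equation}
and $\theta$ increases by at least $1$ and at most $k$ from one transaction of a thread to the next. Rounding down preserves both bounds. We have $\theta(u)\ge\gamma>1$. No round before $1-2k$ is full, so $\tau_i(-2k)\le0$. As $\ell_i\le k$ and $f+1\le\alpha+N$, we get $\theta(u)\le k(\alpha+N+2k)$.

It remains to show that $|\theta(u)-\theta(v)|\ge1$ when $u$ conflicts with a transaction $v$ of thread $i'$ in round $f'$. Since phases lie in $[0,k-1]$, this holds whenever
\begin{equation}\label{eq:far}
|\tau_i(f)-\tau_{i'}(f')|\ge k.
\end{equation}
It also holds when $u$ and $v$ {\em share a clock}, meaning that one increasing function agrees with $\tau_i$ at $f,f+1$ and with $\tau_{i'}$ at $f',f'+1$. Indeed, we then use Lemma \ref{lem:phase}(a) if $f=f'$, and (\ref{eq:inside}) if $f\ne f'$. Up to symmetry, there are five cases.
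\begin{itemize}
\item Neither transaction is busy for any group, or both are busy for the same group. Then they share a clock.
\item Transaction $u$ is $S$-busy, $v$ is not busy, and $i'\in S$. Then $f'$ is not $S$-busy, and by (\ref{eq:idle}) they share the clock $\tau_S$.
\item Transaction $u$ is $S$-busy, $v$ is not busy, and $i'\notin S$. Then (\ref{eq:far}) holds because (A2) fails.
\item They are busy for disjoint groups $S$ and $S'$. Then (\ref{eq:far}) holds because $B(S,S')$ does not occur.
\item They are busy for groups $S\ne S'$ that contain a common thread $z$. Then $\tau_i(f)=\tau_z(f)$ and $\tau_{i'}(f')=\tau_z(f')$. By Lemmas \ref{lem:structure}(b) and \ref{lem:phase}(b), these differ by at least $2(k-1)\ge k$, so (\ref{eq:far}) holds.\qedhere
\end{itemize}
\end{proof}

We show next that the bad events are unlikely. A {\em marked arrangement} is an arrangement of a group $S$, together with a transaction of a thread in $S$ whose round is within distance $4k$ of an $S$-busy round. That transaction is the {\em mark}. Put
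\[
Z=(20kC)^{k-1},\qquad X=216k^3\Lambda Z.
\]

\begin{lemma}
\label{lem:marked}
Each thread belongs to at most $NX$ marked arrangements. Each transaction is the mark of at most $X$ marked arrangements.
\end{lemma}

\begin{proof}
Fix a thread $i$, and consider the normalized arrangements of groups containing $i$. By Lemma \ref{lem:tree} with $D=2k$, each round is full in at most $Z$ of them. All full rounds lie in $[1-2k,N+2k]$, which contains at most $3kN$ rounds.

An arrangement with $r$ full rounds has at most $3r$ rounds with $d_S\le1$. Each of its other busy rounds lowers the lag by exactly $\frac12$, so there are at most $r$ of those. Thus it has at most $4r$ busy rounds, and at most $4r\cdot9k\cdot k$ possible marks. Summing over the arrangements gives at most $36k^2\cdot3kNZ\le NX$, which is the first claim.

For the second claim, fix a round $f$ and an arrangement in which $f$ is busy. Let $w\ge1$ be maximal such that $f-w+1,\ldots,f$ are all busy. By (\ref{eq:idle}), the lag is $0$ at the first of these rounds. The count of the previous paragraph, applied to these $w$ rounds, shows that $[f-w,f+1]$ contains at least $w/4$ full rounds. In particular $w\le12kN$. Round $w$ up to a power of two, $w'$. Then $[f-w',f+w']$ contains at least $w'/8$ full rounds, and $w'$ has at most $\log(12kN)+2=\Lambda$ possible values.

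For a fixed $w'$, there are at most $3w'Z$ pairs of an arrangement and a full round in $[f-w',f+w']$. So at most $24Z$ arrangements have $w'/8$ or more full rounds there. Hence $f$ is busy in at most $24\Lambda Z$ arrangements. A transaction of thread $i$ has at most $9k$ rounds within distance $4k$ of its own, so it is the mark of at most $216k\Lambda Z\le X$ marked arrangements.
\end{proof}

\begin{theorem}[makespan of {\sf Catch-Up}]
\label{thm:upper}
For every $k\ge1$, every window has a $k$-responsive schedule of length $O(kN+k^2C(N\log N)^{1/k})$. For fixed $k$ it can be found in expected polynomial time.
\end{theorem}

\begin{proof}
For $k=1$ use Theorem \ref{thm:framed}. Let $k\ge2$, and fix a thread $y$. We bound the total probability of the bad events that involve $y$. Since $2k/\gamma<3$, an open interval of length $2k$ contains at most three multiples of $\gamma$.

An arrangement of $S\cup\{x\}$ that causes $A(S,x)$ is determined by an arrangement of $S$ with mark $u$, a neighbor $v$ of $u$, and the difference $F(v)-F(u)$. Given the rest, this difference has one possible value for (A1) and at most three for (A2). By Lemma \ref{lem:marked}, there are at most $NX\cdot C\cdot4$ such arrangements with $y\in S$. There are at most $N\cdot C\cdot X\cdot4$ with $y=x$: choose $v$, then $u$, then the arrangement with mark $u$, and then the difference. Each is realized with probability at most $\alpha^{-k}$.

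For $B(S,S')$, let $S$ be the group that contains $y$. An arrangement that causes the event is determined by an arrangement of $S$ with mark $u$, a neighbor $v$ of $u$, an arrangement of $S'$ with mark $v$, and $F(v)-F(u)$. The two marked arrangements determine the two lags, so the difference has at most three possible values. This gives at most $3NCX^2$ arrangements, each realized with probability at most $\alpha^{-(2k-1)}$.

The total probability is therefore at most
\[
\frac{NCX}{\alpha^k}\Bigl(8+\frac{3X}{\alpha^{k-1}}\Bigr).
\]
Write $b=20000$, so that $\alpha\ge20bkC(N\Lambda)^{1/k}$. For $k\ge2$ we have $\Lambda^{1/k}\le(48kN)^{1/k}\le10N^{1-1/k}$. Consequently
\[
\frac{X}{\alpha^{k-1}}\le\frac{216k^3\Lambda^{1/k}}{b^{k-1}N^{1-1/k}}\le\frac{2160k^3}{b^{k-1}}\le1
\qquad\text{and}\qquad
\frac{11NCX}{\alpha^k}\le\frac{119k^2}{b^k}\le\frac1{8k}.
\]
Every bad event involves at most $2k$ delays, so by Lemma \ref{lem:lll} Phase 1 ends after at most $M$ resamplings in expectation. Lemma \ref{lem:correct} gives the makespan, because $\Lambda^{1/k}=O((\log N)^{1/k})$. We may assume $C\le MN$. There are $M^{O(k)}$ groups and events, and each can be handled in polynomial time.
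\end{proof}

\section{Lower Bounds}
\label{section:lower}

We construct a window in which all threads run the same program, and yet no $k+1$ of them can be active together for long. Fix $k\ge1$ and a number $s\ge1$ of objects, which we name by the residues modulo $s$. Let
\[
L_\ell=2k(16ks)^\ell\quad(0\le\ell\le k),\qquad b_\ell=4L_{\ell-1}\quad(1\le\ell\le k),\qquad L=L_k.
\]
Note that $L_\ell=4ksb_\ell$. The {\em position} of $T_{ij}$ is $j-1$. In a {\em sweeping thread}, the transaction at position $x$ writes the objects
\[
\fl{x/b_1},\ \ldots,\ \fl{x/b_k},\qquad -\fl{x/b_k},\qquad 1-\fl{x/b_k}\pmod s.
\]

Thus the thread sweeps forward through the objects at $k$ different speeds, and backward at the slowest speed. The intuition is as follows. The slowest forward sweep of one thread must cross the backward sweep of a second thread at some object. Both stay there long enough for a faster sweep of a third thread to arrive, and so on. A scheduler could prevent this only by stalling one of the threads.

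\subsection{Analysis of Sweeping Threads}

The position $x(t)$ of an active piece at step $t$ is the position of its first transaction that commits at step $t$ or later. If the piece commits at step $t$, then it commits exactly this transaction. For a $k$-framed piece, $x(t)$ increases by $0$ or $1$ at each step, and keeps each value for at most $2k$ steps.

\begin{lemma}
\label{lem:sweep}
Let $r,b$ be positive integers, and let $I$ be an interval of at least $4krb$ steps. Let $x(t)$ be the position of a $k$-framed piece that is active throughout $I$.
\begin{itemize}
\item[(a)] For every residue $o$, there is a subinterval of $b$ steps on which $\fl{x/b}\equiv o\pmod r$.
\item[(b)] Let $y(t)$ be the position of a second such piece, and let $4$ divide $b$. There are a residue $o$ and a subinterval of $b/4$ steps on which $\fl{x/b}\equiv o$ and $o\in\{-\fl{y/b},\,1-\fl{y/b}\}$ modulo $r$.
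\end{itemize}
\end{lemma}

\begin{proof}
On $I$, the position $x$ takes at least $2rb\ge(r+1)b$ consecutive values. These include $r$ consecutive complete blocks of the form $\{qb,\ldots,qb+b-1\}$. One of them has $q\equiv o$, and $x$ spends at least $b$ steps of $I$ in it. This proves (a).

For (b), the sum $x+y$ is nondecreasing and grows by at most $2$ per step. Over $I$ it grows by at least $4rb-2\ge(r+1)b$. So it passes through an entire range $[(mr+1)b,(mr+2)b)$ with $m$ an integer, and stays in this range for at least $b/2$ consecutive steps. At those steps $\fl{x/b}+\fl{y/b}\in\{mr,mr+1\}$. During $b/2$ consecutive steps, $\fl{x/b}$ takes at most two values, so it is constant for $b/4$ consecutive steps among them.
\end{proof}

\begin{lemma}
\label{lem:obstruction}
In no schedule are $k+1$ different sweeping threads all running $k$-framed pieces that are active throughout a common interval of $L$ steps.
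\end{lemma}

\begin{proof}
Suppose otherwise. Apply Lemma \ref{lem:sweep}(b) to two of the pieces, with $r=s$ and $b=b_k$. We obtain an object $o$ and an interval of $L_{k-1}$ steps during which the current transactions of both pieces write $o$. For $\ell=k-1,\ldots,1$, apply Lemma \ref{lem:sweep}(a) with $b=b_\ell$ to one further piece. This shrinks the interval from $L_\ell$ to $L_{\ell-1}$ steps, and makes the current transaction of that piece write $o$ throughout.

We end with $L_0=2k$ consecutive steps during which the current transactions of all $k+1$ pieces write $o$. These steps contain a frame, in which every piece must commit. But $k+1$ pairwise conflicting transactions cannot commit in $k$ steps.
\end{proof}

We state the lower bound for threads that are cut into $p$ pieces. The case $p=1$ covers $k$-framed and $k$-responsive schedules.

\begin{theorem}[makespan lower bound]
\label{thm:lower}
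For all $M,N,C,k$ and $1\le p\le N$, there is an $M\times N$ window with contention at most $C$ and at most $k+2$ objects per transaction that has the following property. Every schedule in which each thread can be cut into at most $p$ pieces, all $k$-framed, has makespan
\[
\Omega\Bigl(k^{-4}\min\bigl\{MN,\ N+C(N/p)^{1/k}\bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $h=N/p$ and $s=\fl{h^{1/k}/(64k)}$. The makespan $\mathcal T$ is always at least $N$. If $s=0$, let $\min\{MN,C+1\}$ transactions write one common object, and let there be no other accesses. Then $\mathcal T\ge\min\{MN,C\}$, which suffices because $h^{1/k}<64k$.

Now let $s\ge1$. Then $s\ge h^{1/k}/(128k)$ and $2L\le4k\cdot4^{-k}h\le h$. Each of the $k+2$ rules of a sweeping thread has period at most $sb_k\le N$, so it names a given object at no more than $2N/s$ positions. Hence $m$ sweeping threads have contention at most
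\begin{equation}\label{eq:contention}
2(k+2)^2mN/s\le18k^2mN/s.
\end{equation}
Take $m=\min\{M,\fl{Cs/(18k^2N)}\}$ sweeping threads, and make the remaining threads conflict-free.

A piece with $n$ transactions is active for at least $n$ steps, and hence throughout at least $n-L$ different intervals of $L$ steps. Summed over the pieces of the sweeping threads, this is at least $m(N-pL)\ge mN/2$. Pieces of one thread are never active together, so by Lemma \ref{lem:obstruction} each interval is counted at most $k$ times. There are at most $\mathcal T$ intervals, so $\mathcal T\ge mN/(2k)$. Together with $\mathcal T\ge N$, this gives
\[
\mathcal T\ge\frac{(m+1)N}{4k}\ge\frac1{4k}\min\Bigl\{MN,\ \frac{Cs}{18k^2}\Bigr\}.
\]
The theorem follows from the bound on $s$ and from $\mathcal T\ge N$.
\end{proof}

\begin{corollary}[response time of short schedules]
\label{cor:log}
For every constant $c\ge0$ and all large $N$, there is an $N\times N$ window with contention at most $N$ in which every schedule of length at most $N\log^cN$ has a response time of $\Omega(\log N/\log\log N)$. Conversely, every window with contention at most $N$ has a schedule of length $O(N\log^3N)$ with response times $O(\log N/\log\log N)$.
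\end{corollary}

\begin{proof}
For $k=\fl{\log N/((c+5)\log\log N)}$, Theorem \ref{thm:lower} gives a window whose $k$-responsive schedules have length $\Omega(N\log^{c+1}N)$. For the converse, use Theorem \ref{thm:upper} with $k=\lceil\log N/\log\log N\rceil$.
\end{proof}

\subsection{Single-Object Transactions}

If a transaction writes only one object, then a thread can perform only one sweep at a time. We let the threads switch between sweeps in such a way that any $k+1$ of them must at some point perform different ones.

\begin{theorem}[single-object lower bound]
\label{thm:single}
For every fixed $k\ge1$ and infinitely many $N$, there is a window with $N$ transactions per thread in which each transaction writes one object, each object is written at most $2N$ times, and every $k$-framed schedule has makespan $\Omega(N(N/\log N)^{1/k})$.
\end{theorem}

\begin{proof}
Take $s\ge2$ threads and $s$ objects, with $b_\ell$ and $L$ as above. Let $m=\lceil\log s\rceil$, $P=16k^3m$, and $K=(96k^3)^2$. Two uniformly random words in $\{1,\ldots,K\}^P$ have a common subsequence of length $m$ with probability at most $\binom Pm^2K^{-m}\le((16ek^3)^2/K)^m\le4^{-m}\le s^{-2}$. So we can assign a word to each thread such that no two words have a common subsequence of length $m$.

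Let $c_a=L(4k(k+1))^{a-1}$ for $1\le a\le K+1$, let $c=c_{K+1}$, and let $N=24kcP$. Divide each thread into $P$ parts of equal length. The letters of its word are the {\em types} of these parts. A transaction at position $x$, in a part of type $a$, has {\em role} $\fl{x/c_a}\bmod(k+1)$. In role $0$, thread $i$ writes object $i$. In role $\ell\ge1$, it writes object $\fl{x/b_\ell}\bmod s$.

The role is constant on each block $\{qL,\ldots,qL+L-1\}$, and $sb_\ell$ divides $L$. So the nonzero roles of one thread write each object at most $N/s$ times. Including role $0$, each object is written at most $2N$ times in total.

Suppose that in a $k$-framed schedule, $k+1$ threads are active throughout an interval $J$ of $N/2$ steps. We derive a contradiction in three stages.

{\em Different types.} A thread stays in one part for at most $2kN/P$ steps. If two threads have equal types at $2kmN/P$ steps of $J$, then we can choose $m$ of those steps at pairwise distance at least $2kN/P$. This yields a common subsequence of length $m$, which is impossible. There are at most $k^2$ pairs of threads, so some pair has equal types at no more than $2k^3mN/P=N/8$ steps. Also, for at most $((k+1)P+1)c\le N/8$ steps $t\in J$, the interval $[t,t+c-1]$ leaves $J$ or one of the threads changes part during it. Hence there is an interval of $c$ steps in $J$ on which the $k+1$ types are constant and different.

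{\em Different roles.} Consider the threads in decreasing order of type. When we reach a thread of type $a$, the current interval has at least $c_{a+1}=4k(k+1)c_a$ steps. By Lemma \ref{lem:sweep}(a) with $r=k+1$, we can pass to a subinterval of $c_a$ steps on which this thread has any role we choose. We obtain an interval of at least $L$ steps on which the threads have the roles $0,1,\ldots,k$.

{\em One object.} Let $o$ be the object written by the thread in role $0$. Apply Lemma \ref{lem:sweep}(a) to the roles $\ell=k,\ldots,1$ in turn, with $r=s$ and $b=b_\ell$. We obtain $2k$ consecutive steps on which all $k+1$ current transactions write $o$. As in Lemma \ref{lem:obstruction}, this is impossible.

Each of the $s$ threads is active throughout at least $N/2$ intervals of $N/2$ steps, and each such interval serves at most $k$ threads. So the makespan is at least $sN/(2k)$. For fixed $k$ we have $N=\Theta(s^k\log s)$, and hence $s=\Theta((N/\log N)^{1/k})$.
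\end{proof}

\subsection{Hardness of Approximation}

One motivation for windows in \cite{SEB10} was to escape the hardness of graph coloring, and for $C\le N$ their offline algorithm is indeed within $O(\log(MN))$ of optimal. A constant bound on the response time brings this hardness back. Since $N$ is a lower bound on the makespan, Theorem \ref{thm:upper} gives the ratio $O((N\log N)^{1/k})$ for fixed $k$ and $C\le N$. We match its exponent using the theorem of Zuckerman \cite{Zuc07}: for every $\delta>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within $n^{1-\delta}$.

\begin{theorem}[inapproximability]
\label{thm:hard}
Fix $k\ge1$ and $0<\epsilon<1/k$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every window with contention at most $N$, a $k$-responsive schedule whose length is within a factor $N^{1/k-\epsilon}$ of the shortest one.
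\end{theorem}

\begin{proof}
Let $\Gamma$ be a graph with $n$ vertices and chromatic number $\chi$. Put $s=18k^2n$ and $N=2L=\Theta(n^k)$. Create a sweeping thread for each vertex, and delete all conflicts between threads whose vertices are not adjacent. By (\ref{eq:contention}), the contention is at most $N$. Running the color classes one after another gives a $1$-responsive schedule of length $\chi N$.

Suppose we can find a $k$-responsive schedule of length $\mathcal T\le N^{1/k-\epsilon}\chi N$. Every thread is active throughout some interval $\{jL+1,\ldots,jL+L\}$. Assign its vertex to one such $j$. This partitions $\Gamma$ into $q\le\mathcal T/L=O(\chi n^{1-k\epsilon})$ classes. The threads of a clique keep all their mutual conflicts, so by Lemma \ref{lem:obstruction} no class contains a clique on $k+1$ vertices.

A graph on $m$ vertices with no such clique can be colored with $O(m^{1-1/k})$ colors in polynomial time, by a standard argument (cf.~\cite{Wig83}). For $k=1$ it has no edges. For $k\ge2$ we can find an independent set of size at least $m^{1/k}/2$: if some vertex has degree at least $m^{1-1/k}$, we recurse on its neighborhood with $k-1$ in place of $k$, and otherwise we choose the set greedily. Removing $O(m^{1-1/k})$ such sets halves the number of vertices, and the bound follows by summing a geometric series.

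Color the classes with disjoint sets of colors. By concavity, the total number of colors is $O(q^{1/k}n^{1-1/k})=O(\chi n^{1-\epsilon})$. Zuckerman's theorem with $\delta=\epsilon/2$ now gives $\mathrm P=\mathrm{NP}$.
\end{proof}

\section{Window Decomposition}
\label{section:decomposition}

A system may tolerate a few transactions that exceed their budget. Call a transaction {\em late} if its response time is more than $k$, and allow $p-1$ late transactions in each thread. Cutting a thread just before each late transaction gives at most $p$ pieces, all $k$-framed. So Theorem \ref{thm:lower} applies, and for fixed $k$ the makespan can be forced to be $\Omega(\min\{MN,\,C(N/p)^{1/k}\})$.

To obtain an upper bound, we decompose the window into sub-windows and schedule them one after another. Decomposition along columns was proposed in \cite{SEB10}. Here we cut after applying random delays, which makes the contention of a sub-window shrink with its length.

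\begin{theorem}[makespan with late transactions]
\label{thm:late}
Fix $k\ge1$. Let $1\le p\le N$ and $h=N/p$. Every window has a schedule with at most $p-1$ late transactions per thread and makespan
\[
O\bigl((C+N\log(MN))\,(h\log(2h))^{1/k}\bigr).
\]
\end{theorem}

\begin{proof}
For $p=1$ this follows from Theorem \ref{thm:upper}. Let $p\ge2$ and $n=MN$, and assume without loss of generality that $C\le n$. Assign rounds using random delays with $\alpha=\lceil C/\log n\rceil$.

For a transaction $u$ and a round $f$, let $Y$ be the number of neighbors of $u$ in round $f$. It is a sum of independent indicators, one for each other thread, and $\mathbf E[Y]\le C/\alpha\le\log n$. We use the Chernoff bound $\Pr(Y\ge y)\le2^{-y}$ for $y\ge6\mathbf E[Y]$ \cite[Theorem 4.4]{MU05}. It gives $\Pr(Y\ge6\log n)\le n^{-6}$. There are at most $n(\alpha+N)\le2n^2$ pairs $(u,f)$, so we can fix delays with $Y<6\log n$ for all of them.

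Let $w=\lceil N/(p-1)\rceil$, so that $2\le w\le\min\{N,3h\}$. Cut the rounds into consecutive intervals of length $w$. This gives at most $(\alpha+2N)/w$ sub-windows. Each has at most $w$ transactions per thread and contention at most $6w\log n$. By Theorem \ref{thm:upper}, each has a $k$-responsive schedule of length $O(w\log n\,(w\log w)^{1/k})$. Concatenating these schedules gives the stated makespan.

A thread meets at most $\lceil(N-1)/w\rceil+1\le p$ sub-windows. It can have a late transaction only when it passes from one of them to the next.
\end{proof}

Thus, for fixed $k$ and $C\ge N\log(MN)$, the better of this schedule and the serial one meets the lower bound up to a factor $O(\log^{1/k}(2N/p))$.

\section{Conclusions}
\label{section:conclusion}

We have shown that a fixed bound $k$ on the response time of running threads gives the contention term of the worst-case makespan the form $CN^{1/k+o(1)}$. For $k$-framed schedules our bounds agree up to a constant factor. For $k$-responsive schedules with $k\ge2$, a gap of $(\log N)^{1/k}$ remains. It arises only in the second claim of Lemma \ref{lem:marked}, because a group may be recovering from a lag of any of logarithmically many scales. We do not know whether it can be removed.

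Our bounds also differ by a factor polynomial in $k$, which matters when $k$ is close to $\log N$. Finally, {\sf Catch-Up} relies on knowing conflicts before they arise. It would be interesting to find the best makespan with response time $k$ for a manager that sees only the current transactions.

\end{document}
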